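# A Short Proof of the Linear Representation Theorem for Lexicographic Preferences Over Finite Attributes

Claude

*Autonomous unpublished manuscript*

Kohli and Jedidi (2007) state necessary and sufficient conditions for a linear utility function to represent a lexicographic rule over finitely many attributes, each with finitely many levels. This paper derives both directions from one calculation: the change in utility from an alternative to the next one in the ranking. The proof allows arbitrary real weights and unevenly spaced levels. The equivalence holds on the set of all combinations of levels; on a subset, sufficiency persists but necessity can fail. The paper also (i) gives exact conditions for the satisficing and binary variants of the rule, again over all combinations of levels; and (ii) records a known short argument for Kohli and Jedidi's second theorem, on greedy inference of a standard rule from error-free data.

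*Key words:* lexicographic preferences; linear models; utility theory; mixed-radix counting; greedy algorithm

## 1. Introduction

A lexicographic ranking runs through alternatives as an odometer runs through its readings. Consider a traveler who compares flights first by the number of stops and then by cabin class. As we move up her ranking, the cabin improves one class at a time. Once it can improve no further, a stop is removed and the cabin drops back to the lowest class. A utility function agrees with her whole ranking exactly when it rises at each of these moves.

It is well known that rapidly decreasing weights make a linear model lexicographic. Martignon and Hoffrage (2002) prove this for binary cues, and Kohli (1999) relates such representations to number systems with a varying radix. The main theorem of Kohli and Jedidi (2007, Theorem 1) states the exact condition on the weights for arbitrary finite sets of levels.

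The proofs known to us use a *first-difference estimate*. One takes two arbitrary alternatives and finds the first attribute on which they differ. One then bounds the gain on that attribute from below, bounds the loss on each later attribute from above, and adds the bounds. Kohli and Jedidi carry out this estimate twice. Both halves of their proof assume the condition on the weights, so the printed argument establishes sufficiency only. Halder et al. (2026, Appendix B) take the same route for weights that are powers of two. The most compact version we know, and the work closest to ours, is due to Gupte (2016, Lemma 2). He treats consecutive integer levels and weakly superincreasing positive weights, and he identifies the pairs for which the estimate is tight. These pairs are neighbors in the ranking.

The present paper starts from the neighbors and does without the estimate. A complete first-difference proof needs the estimate for sufficiency and a separate evaluation at the tight pairs for necessity. We show that the evaluation gives both directions. The only other ingredients are a one-line check of signs, which the estimate also needs, and the classical rule for adding one to a mixed-radix number (Knuth 2011, §7.2.1.1). The earlier proofs are already short, so the saving is one calculation out of two. We have not seen the theorem proved this way, although so elementary an argument may have been noticed before.

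**Organization of the Paper.** Section 2 states and illustrates the representation theorem. Section 3 treats the satisficing and binary variants. Section 4 concerns greedy inference, and §5 concludes. The appendix contains the proofs.

## 2. Representation Over Finite Attributes

Number the attributes $1,\dots,m$ from the most to the least important. Attribute $k$ has $n_k\ge2$ levels, coded from worst to best by real numbers

$$a^k_1<\dots<a^k_{n_k}.$$

Let $X_k$ be the set of these numbers, and let $X=X_1\times\dots\times X_m$ be the set of alternatives. For distinct $\mathbf x,\mathbf x'\in X$, write $\mathbf x\succ\mathbf x'$ if $x_k>x'_k$ at the first index $k$ where they differ. This is a strict total order. A function $u$ *represents* it on $X$ if

$$u(\mathbf x)>u(\mathbf x')\iff \mathbf x\succ\mathbf x',\qquad\text{for all }\mathbf x,\mathbf x'\in X.$$

In Kohli and Jedidi's notation, the smallest gap and the range of attribute $k$ are

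$$\min\Delta x_k=\min_{1\le i<n_k}\,(a^k_{i+1}-a^k_i),\qquad \max\Delta x_k=a^k_{n_k}-a^k_1 .$$

Both are positive. An empty sum equals zero.

**THEOREM 1** (Kohli and Jedidi 2007). *Let $\beta_1,\dots,\beta_m$ be real numbers. The function $u(\mathbf x)=\beta_1x_1+\dots+\beta_mx_m$ represents $\succ$ on $X$ if, and only if,*

$$\beta_k\min\Delta x_k>\sum_{j=k+1}^m\beta_j\max\Delta x_j,\qquad\text{for all }k=1,\dots,m.\tag{1}$$

An example shows the whole idea of the proof. Take $X_1=\{0,1,3\}$ and $X_2=\{0,2,3\}$. From worst to best, the alternatives are

$$(0,0),\ (0,2),\ (0,3),\ (1,0),\ (1,2),\ (1,3),\ (3,0),\ (3,2),\ (3,3).$$

The eight successive changes in utility are

$$2\beta_2,\quad \beta_2,\quad \beta_1-3\beta_2,\quad 2\beta_2,\quad \beta_2,\quad 2\beta_1-3\beta_2,\quad 2\beta_2,\quad \beta_2 .$$

They are all positive exactly when $\beta_2>0$ and $\beta_1>3\beta_2$. This is condition (1).

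**The Set of Alternatives.** Kohli and Jedidi leave their set $M$ of alternatives unspecified. A representation on $X$ restricts to one on any $M\subseteq X$, so (1) is sufficient for every such $M$. It is not necessary for every $M$. With two 0-1 attributes, $x_1+x_2$ orders $M=\{(0,0),(1,1)\}$ correctly but violates (1). For this reason we state the equivalence on $X$.

## 3. Nonstandard Lexicographic Preferences

**Satisficing Rules.** A satisficing rule pools the levels of an attribute into indifference classes and gives all levels in a class the same value. An attribute with only one class adds a constant to $u$ and can be deleted. Theorem 1 then applies unchanged, with $X_k$ taken to be the set of distinct class values.

**Binary Rules.** A binary rule, called lexicographic by aspects by Yee et al. (2007), ranks the levels themselves. Label the $N=n_1+\dots+n_m$ levels $1,\dots,N$ in decreasing priority, and let $A_k$ be the set of labels of attribute $k$. An alternative is now a set $\mathbf x$ containing one label from each $A_k$. We write $\mathbf x\succ\mathbf x'$ if the smallest label lying in just one of the two sets lies in $\mathbf x$. A linear utility function has the form $u(\mathbf x)=\sum_{l\in\mathbf x}w_l$, with real weights $w_l$.

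Kohli and Jedidi give the sufficient condition $w_l>\sum_{t>l}w_t$. By Theorem 1, it would also be necessary if every subset of labels were an alternative. Because an alternative has exactly one level of each attribute, less is required.

Let $z_j=\max A_j$ be the worst level of attribute $j$. Let $b_j(l)$ be the smallest label in $A_j$ that exceeds $l$, and put $b_j(l)=z_j$ if there is none.

**PROPOSITION 1.** *The function $u(\mathbf x)=\sum_{l\in\mathbf x}w_l$ represents the binary rule on the set of all alternatives if, and only if,*

$$w_l-w_{b_k(l)}>\sum_{j\ne k}\bigl(w_{b_j(l)}-w_{z_j}\bigr),\qquad\text{for all }k\text{ and all }l\in A_k\setminus\{z_k\}.\tag{2}$$

There are $N-m$ inequalities in (2). For a binary-satisficing rule, one applies the proposition to the pooled levels.

## 4. Inference

Let $\Omega$ be a set of observed pairs $(\mathbf x,\mathbf x')$ of alternatives in $X$, with $\mathbf x$ preferred to $\mathbf x'$. A sequence of distinct attributes *decides* a pair at its first attribute $k$ with $x_k\ne x'_k$, if there is one. The decision is *correct* if $x_k>x'_k$, and is a *reversal* otherwise.

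The greedy algorithm starts from the empty sequence. At each step it appends an unused attribute that makes the number of reversals as small as possible. It stops when no attribute, or no undecided pair, remains.¹

**THEOREM 2** (Kohli and Jedidi 2007). *If some ordering of the attributes decides every pair in $\Omega$ correctly, then so does the greedy sequence, however ties are broken.*

The proof in the appendix avoids Kohli and Jedidi's exchange argument, but it is not new, and we do not claim to improve on the simplest known proof of this second theorem. It is the argument that Rivest (1987) uses for decision lists. Wilson et al. (2015) use the same idea for lexicographic models. Closely related analyses of the greedy method appear in Schmitt and Martignon (2006) and Yee et al. (2007).

**Other Rules.** The same proof covers nominal attributes, for which each step also chooses a strict order on the levels, because the undecided pairs do not depend on those orders. It covers binary rules if each level is treated as a 0-1 attribute.

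Kohli and Jedidi also assert the result for satisficing rules, where each step chooses a pooling of levels. That extension fails under arbitrary tie-breaking. Rank $\{0,1,2\}\times\{0,1\}$ lexicographically. Attribute 1, with levels 0 and 1 pooled, causes no reversal and so may be chosen first. Attribute 2 then cannot reproduce both $(1,0)\succ(0,1)$ and $(0,1)\succ(0,0)$.

¹ Kohli and Jedidi count the reversals of a sequence $k_1,\dots,k_s$ with a utility function that has levels $0,\dots,n_k-1$ and weights $\beta_t=1/(n_{k_1}\cdots n_{k_t})$. The two counts agree by Theorem 1, because $\sum_{j=t+1}^s\beta_j(n_{k_j}-1)=\beta_t-\beta_s<\beta_t$.

## 5. Conclusion

On a full product of finite attributes, each of Kohli and Jedidi's inequalities says that utility rises at one particular step of the lexicographic ranking. Together they imply that it rises at every step. Necessity and sufficiency therefore come from the same calculation. Examining neighbors also yields exact conditions for binary rules. A natural next case is a fractional design, in which the neighbors, and hence the conditions, depend on the profiles included.

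## Appendix. Theorems and Proofs

**THEOREM 1.** *For real $\beta_1,\dots,\beta_m$, the function $u(\mathbf x)=\sum_k\beta_kx_k$ represents $\succ$ on $X$ if, and only if, (1) holds.*

PROOF. List $X$ from worst to best. Then $u$ represents $\succ$ exactly when it rises at every step of the list.

The least alternative above $\mathbf x$ keeps as long an initial segment of $\mathbf x$ as possible, and is as low as possible thereafter. Thus a step raises the last attribute $k$ that is not at its top level, from some $a^k_i$ to $a^k_{i+1}$, and drops every later attribute from top to bottom. Every $k$ and every $i<n_k$ occur in some step. Hence $u$ represents $\succ$ exactly when

$$\beta_k\,(a^k_{i+1}-a^k_i)-\sum_{j=k+1}^m\beta_j\max\Delta x_j>0,\qquad\text{for all }k\text{ and all }i<n_k.\tag{A1}$$

Condition (1) consists of the cases of (A1) with the smallest gaps. These imply the other cases, because (1), read in the order $k=m,\dots,1$, makes every $\beta_k$ positive. $\square$

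**PROPOSITION 1.** *The function $u(\mathbf x)=\sum_{l\in\mathbf x}w_l$ represents the binary rule on the set of all alternatives if, and only if, (2) holds.*

PROOF. Suppose $u$ represents the rule, and let $l\in A_k\setminus\{z_k\}$. The alternatives

$$\mathbf x=\{l\}\cup\{z_j: j\ne k\},\qquad \mathbf x'=\{b_1(l),\dots,b_m(l)\}$$

have the same labels below $l$, and only $\mathbf x$ contains $l$. So $u(\mathbf x)>u(\mathbf x')$, which is (2).

Conversely, assume (2). We first show that $w_l>w_{b_k(l)}$ for all $k$ and all $l\in A_k\setminus\{z_k\}$, by downward induction on $l$. If this holds for the larger labels, the weights decrease along each $A_j$ from $b_j(l)$ to $z_j$. Every term on the right of (2) is then nonnegative, and the claim for $l$ follows.

Now let $\mathbf x\succ\mathbf x'$ be neighbors in the ranking, and let $l\in\mathbf x\cap A_k$ be the smallest label on which they differ. The label of $\mathbf x'$ in $A_k$ exceeds $l$, so $l\ne z_k$. Let $J$ be the set of attributes $j\ne k$ whose label in $\mathbf x$, and therefore also in $\mathbf x'$, exceeds $l$. The two alternatives agree outside $J\cup\{k\}$.

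For $j\in J$, the label of $\mathbf x$ must be $z_j$. Otherwise, changing it to $z_j$ would give an alternative strictly between $\mathbf x'$ and $\mathbf x$. Likewise, for $j\in J\cup\{k\}$, the label of $\mathbf x'$ must be $b_j(l)$. Therefore

$$u(\mathbf x)-u(\mathbf x')=w_l-w_{b_k(l)}-\sum_{j\in J}\bigl(w_{b_j(l)}-w_{z_j}\bigr).$$

This is positive by (2), since the terms omitted from the sum are nonnegative. So $u$ rises at every step of the ranking. $\square$

**THEOREM 2.** *If some ordering of the attributes decides every pair in $\Omega$ correctly, then so does the greedy sequence, however ties are broken.*

PROOF. Let $\mathbf O$ be such an ordering. Suppose the sequence built so far has no reversals, as is true at the start, and let $k$ be the first attribute of $\mathbf O$ not yet used. An undecided pair is tied on all attributes that precede $k$ in $\mathbf O$. Hence $k$ cannot reverse it, or $\mathbf O$ would do so too. Appending $k$ thus gives no reversals, and so neither does the greedy choice.

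Each pair in $\Omega$ differs on some attribute, because $\mathbf O$ decides it. When the algorithm stops, every pair has therefore been decided, and none has been reversed. $\square$
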